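# Eliminating Possible Worlds from Proofs in Simple Type Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once propositions are quantified, the Benzmüller–Paulson embedding of modal logic in simple type theory proves formulas that the modal logic does not. We show that the excess is caused by free variables alone. We work with relational type theory without choice, and with constant-domain higher-order multimodal logic with the global modality. A proof is *pure* if the modal objects it defines do not depend, directly or through other objects, on a free world variable. Bound world variables may be used without restriction. We translate every pure proof, in polynomial time, into a derivation in the higher-order modal calculus, and conversely. For first-order modal formulas every proof is pure. The result admits a class of Horn frame conditions and covers the modal cube, but it fails for general confluence conditions. The proof constructs a highly symmetric system of generic worlds inside the modal calculus.

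## 1 Motivation

A modal formula can be derived in a modal calculus, or it can be proved by classical reasoning about possible worlds. Benzmüller and Paulson [6] took the second route for quantified multimodal logic. They represent propositions as predicates on worlds in simple type theory (STT) and hand the result to higher-order provers. The method has since been extended to higher-order modal logic (see [4]), and on first-order problems it competes with native modal provers [14].

One needs to know that a formula proved in this way is a theorem of the modal logic. For the basic propositional and first-order logics this is well understood [5, 7]. With quantifiers over propositions it can fail. Benzmüller [4] observed that the soundness proof in [6] needs the propositional domain to contain the nominals $\lambda v.\,v=w$, and he gave a sentence that separates the embedding from the modal semantics.

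His remedy is to inspect proofs. His test accepts instantiations from the modal language. It flags, among other things, equations between worlds, the accessibility relation, a second world under a world binder, and variables of foreign types. He proves soundness for general models under a strengthened form of this condition, and notes that acceptance does not certify a modal derivation.

In this paper we show that a far weaker condition suffices, and that it yields a derivation. The condition goes back to an idea that is mentioned and set aside in [6, Section 3], namely that subterms should not depend on worlds. We impose it only on the *free variables* of the terms used in a proof, and call such proofs pure. For relational STT without choice, and for the calculus and frame conditions of Section 2, we obtain the following.

- A higher-order modal formula is derivable if and only if its embedding has a pure proof. Proofs can be translated in polynomial time in both directions (Theorems 1 and 2).
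- Adding all operators defined without world parameters is conservative. These include the difference modality of [6], converse and graded modalities, and comparisons of several worlds (Corollaries 1 and 2).
- Every STT proof of a first-order modal formula, even one that uses nominals, translates in polynomial time into a higher-order modal derivation (Corollary 3).
- Unrestricted proofs add exactly the atomicity axiom (Theorem 3).

A modal model need not be closed under pure definitions, so a pure proof cannot simply be evaluated in it. We therefore keep its propositions and replace its worlds. The new worlds form a generic forest, which is so symmetric that every property of a single world definable from modal parameters is one of the old propositions.

Several ingredients are known. The calculus is essentially Gallin's $\mathrm{ML}_p+\mathrm C$ with additional normal modalities, and its Boolean-valued semantics is also his [10]; see [3, 11] for related semantics. Atomicity was studied by Fine [8] and Gallin. Theorem 3 is close to the comparisons of intensional logic with two-sorted type theory in [10, 15, 16], and is included to complete the picture. We use conjugate operators [13], arc consistency on trees [9], the homogeneity argument of set-theoretic forcing [12], and formalized forcing as a means of translating proofs [2]. What is new is the soundness of pure proofs and the forest construction behind it.

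Section 2 fixes the two logics and Section 3 defines purity. Section 4 proves the translation theorems. Section 5 discusses their use and their limits.

## 2 Preliminaries

### 2.1 Simple Type Theory

We use the relational part of STT, which contains all types needed by the embedding. The types are $\iota$ (individuals), $\mu$ (worlds), and $\alpha_1\to\dots\to\alpha_n\to o$ for types $\alpha_i$ and $n\ge0$. We abbreviate the last by $\bar\alpha\to o$, and we put $\sigma=\mu\to o$. The letters $u,v,w$ are variables of type $\mu$.

Fix a finite set $S$ of accessibility constants. The atomic formulas are $X\,Y_1\dots Y_n$, $Y=Z$ and $r\,v\,w$, with suitably typed variables and $r\in S$. Formulas are built with $\neg$, $\vee$ and $\forall$.

Fix also a finite set $\Gamma$ of triples $(i,j,k)$, where $j\in S$ and $i,k$ are words over $S$. A word denotes the composition of its relations, and the empty word $\varepsilon$ denotes equality. The *frame condition* of $(i,j,k)$ is
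$$\forall u,v,w\,(i\,u\,v\wedge k\,u\,w\to j\,v\,w).$$
Reflexivity, symmetry, transitivity and Euclideanness of $r$ are given by $(\varepsilon,r,\varepsilon)$, $(r,r,\varepsilon)$, $(\varepsilon,r,rr)$ and $(r,r,r)$.

A *proof* in $\mathrm{STT}_\Gamma$ is a Hilbert-style proof in many-sorted first-order logic with equality from these frame conditions and the axioms

- **(Ext)** $\forall\bar Y\,(X\bar Y\leftrightarrow X'\bar Y)\to X=X'$;
- **(Comp)** $\exists X\,\forall\bar Y\,(X\bar Y\leftrightarrow\psi)$, where $X$ is not free in $\psi$.

This is the usual calculus for relational Henkin models. The *type* of a comprehension axiom is that of $X$, and its *parameters* are its free variables. In $\lambda$-notation, the axiom permits $\lambda\bar Y.\psi$ to be used as an instance of a quantifier, as an argument, or in an equation.

The size of a proof is its number of symbols, with types written out. Polynomial bounds may depend on $S$ and $\Gamma$.

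### 2.2 Higher-Order Multimodal Logic

The *modal types* are $\iota$ and $\alpha_1\to\dots\to\alpha_n\to\sigma$, for modal $\alpha_i$ and $n\ge0$. Modal formulas use only variables of modal types:
$$\varphi ::= X\,Y_1\dots Y_n\mid Y=Z\mid\neg\varphi\mid\varphi\vee\varphi\mid\forall X\,\varphi\mid\Box_r\varphi\mid\mathsf A\varphi .$$
In the first clause $X$ has type $\bar\alpha\to\sigma$ and $Y_i$ has type $\alpha_i$. The operator $\mathsf A$ is the global box, and $\mathsf E$ is its dual. Predicate constants are treated as free variables, so the language of [6] is a fragment. For a word $i$, the operators $\Box_i$ and $\Diamond_i$ are the corresponding compositions.

The calculus $\mathrm{HML}_\Gamma$ extends many-sorted first-order logic with equality, with its schemas taken over this language, by:

- axiom K, necessitation, and the Barcan formula at all modal types, for $\mathsf A$ and for each $\Box_r$;
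- the S5 axioms for $\mathsf A$, and $\mathsf A\varphi\to\Box_r\varphi$;
- $\Diamond_i\Box_j\varphi\to\Box_k\varphi$ for $(i,j,k)\in\Gamma$;
- **(MExt)** $\mathsf A\forall\bar Y\,(X\bar Y\leftrightarrow X'\bar Y)\to X=X'$;
- **(MComp)** $\exists X\,\mathsf A\forall\bar Y\,(X\bar Y\leftrightarrow\varphi)$, where $X$ is not free in $\varphi$.

We call its proofs *derivations*.

A *general $\Gamma$-model* consists of a Kripke frame satisfying the frame conditions and a nonempty domain $D_\alpha$ for each modal type $\alpha$. The members of $D_{\bar\alpha\to\sigma}$ are maps from $D_{\alpha_1}\times\dots\times D_{\alpha_n}$ to sets of worlds. Truth is defined as usual, with $\mathsf A$ ranging over all worlds, and (MComp) is required to hold. The calculus is sound for these models.

## 3 The Embedding and Pure Proofs

**Definition 1 (Embedding).** For a modal formula $\varphi$ and a world variable $w$, define the STT formula $\varphi^w$ by
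$$(X\bar Y)^w=X\bar Y w,\qquad(\Box_r\varphi)^w=\forall v\,(r\,w\,v\to\varphi^v),\qquad(\mathsf A\varphi)^w=\forall v\,\varphi^v,$$
where $v$ differs from $w$. The translation leaves equations unchanged and commutes with $\neg$, $\vee$ and $\forall$. We write $\mathrm{valid}\,\varphi$ for $\forall w\,\varphi^w$.

This is the embedding of [6], extended to all modal types, with its definitions unfolded.

**Example 1.** The atomicity axiom
$$\mathrm{At}:\qquad\exists P\,\bigl(P\wedge\forall Q\,(Q\to\mathsf A(P\to Q))\bigr)$$
says that some truth entails all truths. STT proves $\mathrm{At}^w$ by taking $P=\lambda v.\,v=w$.

The dependence on $w$ can be hidden. First introduce $\mathcal X=\lambda Q.\,Q\,w$, of type $\sigma\to o$. Then take $P=\lambda v.\,\forall Q\,(\mathcal X Q\to Q\,v)$. This term has no world parameter, but it also proves $\mathrm{At}^w$. We will see in Section 5 that At is not derivable. A sound criterion must therefore follow chains of dependence.

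A type other than $\iota$ and $\mu$ is *lifted* if it has the form $\bar\alpha\to\sigma$. Otherwise we write it as $\bar\alpha\to o$ and call it *unlifted*. In either case the $\alpha_i$ are its *index types*. Thus $\sigma$ has no index types, while $\mu\to\mu\to o$ has the index type $\mu$.

**Definition 2 (Pure proofs).** A type is *active* in $\varphi$ if a variable of that type is bound in $\varphi$, occurs as an argument in $\varphi$, or occurs in an equation of $\varphi$.

Given a proof of $\mathrm{valid}\,\varphi$, let $\mathcal I$ be the least set of types that contains $\iota$ and the active types of $\varphi$, and that contains, together with any type $\tau$,

- the index types of $\tau$, and
- the types of the parameters of all comprehension axioms of type $\tau$ in the proof.

The proof is *pure* if $\mu\notin\mathcal I$. It is *strictly pure* if all its comprehension axioms of modal type have only parameters of modal types.

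Strictly pure proofs are pure, because their set $\mathcal I$ consists of modal types. Purity is a reachability condition and can be checked in polynomial time.

**Example 2.** A strictly pure proof may instantiate modal quantifiers with
$$\lambda P\lambda w.\,\exists v\,(v\ne w\wedge P\,v),\qquad\lambda P\lambda w.\,\exists v\,(r\,v\,w\wedge P\,v),\qquad\lambda w.\,r\,w\,w,$$
$$\lambda w.\,\exists v\,\bigl(r\,w\,v\wedge r\,v\,w\wedge\forall X\,(F\,X\,v\leftrightarrow F\,X\,w)\bigr).$$
Such a term may also quantify over relations between worlds, for instance to say that as many successors satisfy $P$ as satisfy $Q$.

General models need not contain these objects. Let $\Gamma=\emptyset$ and take two worlds $1,2$, each of which sees only $2$. At each higher modal type take all maps with values in $\{\emptyset,\{1,2\}\}$. This is a general model, and $\lambda w.\,r\,w\,w$ denotes the missing set $\{2\}$.

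## 4 Soundness and Completeness for Pure Proofs

We first find a classical type theory inside the modal calculus. The rest of the soundness proof takes place in that theory.

**Definition 3 (Ground theory).** The theory $\mathsf G$ is a classical relational type theory with extensionality and unrestricted comprehension. Its base sorts are the modal types. Its other types are the relation types $\langle\tau_1,\dots,\tau_n\rangle$, $n\geq1$, built over them. Functions and tuples are coded as relations.

We write $B$ for the sort $\sigma$. The primitives are an order $\le$ on $B$ and, for each modal formula $\varphi$, the graph of a $B$-valued function $[\varphi]$ of the free variables of $\varphi$. This symbol counts as having the length of $\varphi$. We write $\Box_r p$ for the value of $[\Box_r P]$ at $p$. The axioms are:

- **(G1)** $B$ is a complete Boolean algebra with $0\neq1$, and each $\Box_r$ preserves all meets.
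- **(G2)** The map $[\cdot]$ commutes with $\neg$, $\vee$ and $\Box_r$, and $[\forall X\varphi]=\bigwedge_X[\varphi]$. The value $[\mathsf A\varphi]$ is $1$ if $[\varphi]=1$, and $0$ otherwise. The value $[Y=Z]$ is $1$ if $Y=Z$, and $0$ otherwise.
- **(G3)** Every map from the product of the sorts $\bar\alpha$ to $B$ has the form $\bar Y\mapsto[X\bar Y]$ for exactly one $X$ of sort $\bar\alpha\to\sigma$.
- **(G4)** $\Diamond_i\Box_jp\le\Box_kp$ for $(i,j,k)\in\Gamma$.

**Lemma 1.** *A $\mathsf G$-proof of $[\varphi]=1$ can be translated in polynomial time into an $\mathrm{HML}_\Gamma$-derivation of $\varphi$. If the proof also assumes that $B$ is atomic, it translates into a derivation in $\mathrm{HML}_\Gamma+\mathrm{At}$.*

**Proof:** We interpret $\mathsf G$ in $\mathrm{HML}_\Gamma$. A base sort is interpreted by itself, with a trivially true domain formula $\delta$. The type $\langle\bar\tau\rangle$ is interpreted by the modal type $\bar\tau^*\to\sigma$, where $\tau_i^*$ interprets $\tau_i$. Its domain formula is
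$$\delta_{\langle\bar\tau\rangle}(X):=\mathsf A\forall\bar Y\,\Bigl(X\bar Y\to\mathsf A X\bar Y\wedge\bigwedge_i\delta_{\tau_i}(Y_i)\Bigr).$$
Translate $X\bar Y$ as $\mathsf A X\bar Y$, translate $p\le q$ as $\mathsf A(p\to q)$, and translate $p=[\varphi]$ as $\mathsf A(p\leftrightarrow\varphi)$. Keep equality and the connectives, and relativize the quantifiers to $\delta$.

Every translated formula $\theta$ is *rigid*, that is, $\theta\to\mathsf A\theta$ and $\neg\theta\to\mathsf A\neg\theta$ are derivable. For formulas beginning with $\mathsf A$ this is S5. For equations it follows from Leibniz's law and S5. The connectives preserve rigidity, and so does $\forall$, by the Barcan formula.

Comprehension for a translated formula $\theta$ follows by applying (MComp) to the rigid formula $\theta\wedge\bigwedge_i\delta_{\tau_i}(Y_i)$. In particular all domains are nonempty. For extensionality, suppose that $X$ and $X'$ satisfy $\delta$ and agree on all arguments satisfying $\delta$. These hypotheses are rigid and imply $\forall\bar Y(X\bar Y\leftrightarrow X'\bar Y)$. Hence (MExt) gives $X=X'$.

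By (MComp) and (MExt), $[\varphi]$ exists and is unique. The connectives make $B$ a Boolean algebra, and $0\ne1$ by axiom T for $\mathsf A$. The meet of a set $\mathcal X\subseteq B$ is the proposition defined by $\forall P\,(\mathsf A\mathcal XP\to P)$. Rigidity and the Barcan formula give
$$\Box_r\forall P\,(\mathsf A\mathcal XP\to P)\ \leftrightarrow\ \forall P\,(\mathsf A\mathcal XP\to\Box_rP),$$
which completes (G1).

The quantifier clause of (G2) is the equivalence $\mathsf A(p\to\forall X\varphi)\leftrightarrow\forall X\,\mathsf A(p\to\varphi)$. Its other clauses follow from rigidity and replacement of globally equivalent formulas. For (G3), given the graph $F$ of a map, apply (MComp) to $\exists P\,(\mathsf A F\bar YP\wedge P)$; uniqueness is (MExt). Axiom (G4) is the necessitation of an axiom.

Each of these derivations has size polynomial in the formula or type concerned. Translating line by line, we obtain $\mathsf A\varphi$, and hence $\varphi$.

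Finally assume At, and let $q\neq0$. Necessitation and the Barcan formula give a $p$ with
$$\mathsf E\bigl(q\wedge p\wedge\forall Q\,(Q\to\mathsf A(p\to Q))\bigr).$$
By rigidity, $0\ne p\le q$, and for every $Q$ either $p\le Q$ or $p\le\neg Q$. So $p$ is an atom below $q$. ∎

From here through Lemma 6 we reason in $\mathsf G$. No choice principle is used. Inductions over types and formulas are external, and in any application they concern finitely many types and formulas.

**Definition 4 (World system).** A *world system* consists of a nonempty set $W$, a complete Boolean algebra $C$ with $0\ne1$, maps $h_a:B\to C$ for $a\in W$, and maps $R_r:W\times W\to C$ for $r\in S$, such that:

- **(W1)** each $h_a$ preserves complements and all meets;
- **(W2)** $\bigwedge_ah_a(p)=0$ whenever $p\ne1$;
- **(W3)** $h_a(\Box_rp)=\bigwedge_b\bigl(R_r(a,b)\Rightarrow h_b(p)\bigr)$;
- **(W4)** the frame conditions have value $1$ when $r$ is read as $R_r$ and equality on $W$ as two-valued identity.

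The element $h_a(p)$ is the truth value of "$p$ holds at $a$".

**Definition 5 (Model over a world system).** Let $\mathcal I$ be a set of types that contains $\iota$, omits $\mu$, and is closed under index types. We define domains $N_\tau$ and values $\|\psi\|\in C$. Let $N_\iota$ be the sort $\iota$, let $N_\mu=W$, and write $N_{\bar\alpha}$ for the product of the $N_{\alpha_i}$.

- For lifted $\tau=\bar\alpha\to\sigma$ in $\mathcal I$, the domain $N_\tau$ consists of all maps $N_{\bar\alpha}\to B$, and $\|X\bar Ya\|=h_a(X(\bar Y))$.
- For unlifted $\tau=\bar\alpha\to o$ in $\mathcal I$, it consists of all maps $N_{\bar\alpha}\to\{0,1\}$, and $\|X\bar Y\|=X(\bar Y)$.
- At $\mu$ and at the types in $\mathcal I$, equality is two-valued identity.
- Let $\tau=\bar\beta\to o$ lie outside $\mathcal I$, where $\bar\beta$ lists all its argument types. Then $N_\tau$ consists of the maps $X:N_{\bar\beta}\to C$ that are *extensional*, meaning $X(\bar Y)\wedge\bigwedge_i\|Y_i=Z_i\|\le X(\bar Z)$. We put $\|X\bar Y\|=X(\bar Y)$ and $\|X=X'\|=\bigwedge_{\bar Y}(X(\bar Y)\Leftrightarrow X'(\bar Y))$.

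Put $\|r\,a\,b\|=R_r(a,b)$. Evaluate the connectives in $C$, and $\forall$ as the meet over the relevant domain.

By (G3) and induction, we identify $N_\tau$ with the sort $\tau$ for each modal $\tau\in\mathcal I$.

**Lemma 2.**

1. *First-order inference preserves the property of having value $1$ under all assignments. The logical axioms, the frame conditions, (Ext), and all comprehension axioms of types outside $\mathcal I$ have this property.*
2. *If $\mathcal I$ contains the active types of $\varphi$, and $\mathrm{valid}\,\varphi$ has value $1$ under all assignments, then $[\varphi]=1$.*

**Proof:** (1) The domains are nonempty. Equality is a $C$-valued equivalence relation respected by the atomic formulas. Hence first-order logic with equality is sound, as in any Boolean-valued structure. The frame conditions hold by (W4).

Axiom (Ext) holds by definition outside $\mathcal I$, and trivially at unlifted types in $\mathcal I$. At a lifted type in $\mathcal I$, its premise has value $\bigwedge_{\bar Y}\bigwedge_ah_a(X(\bar Y)\Leftrightarrow X'(\bar Y))$. By (W2) this is $0$ unless $X=X'$.

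For comprehension outside $\mathcal I$, the map $\bar Y\mapsto\|\psi\|$ is extensional by Leibniz's law, so it is a witness.

(2) Fix values of the modal variables in their sorts. Variables with type in $\mathcal I$ keep their values. Any other variable $X$ of $\varphi$ is free and occurs only at the head of atoms, whose arguments have types in $\mathcal I$. We give it the value $(\bar Y,a)\mapsto h_a([X\bar Y])$. This map is extensional, since equality is two-valued at all its arguments.

For each subformula $\chi$ of $\varphi$ we now have
$$\|\chi^a\|=h_a([\chi]).$$
This follows by induction from (G2). Atoms hold by definition. Use (W1) for $\neg$, $\vee$ and $\forall$, use (W3) for $\Box_r$, and use (W2) for $\mathsf A$. Thus $\bigwedge_ah_a([\varphi])=1$, and (W2) gives $[\varphi]=1$. ∎

What remains is comprehension at the types in $\mathcal I$. If there are enough atoms, they can serve as worlds.

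**Lemma 3.** *If $B$ is atomic, there is a world system in which all comprehension axioms have value $1$, for every $\mathcal I$ as in Definition 5.*

**Proof:** Let $W$ be the set of atoms and $C=\{0,1\}$. Put $h_a(p)=1$ iff $a\le p$, and $R_r(a,b)=1$ iff $a\le\Diamond_rb$. Then (W1) and (W2) are immediate. Since $\Diamond_r$ preserves joins, $a\le\Diamond_rq$ holds iff $a\le\Diamond_rb$ for some atom $b\le q$. This gives (W3).

For (W4), let $(i,j,k)\in\Gamma$. Suppose that an $i$-path leads from $e$ to $a$ and a $k$-path from $e$ to $b$. Then $e\le\Diamond_ia$ and $e\le\Diamond_kb$. If $a\le\Box_j\neg b$, then (G4) gives $e\le\Box_k\neg b$, which is impossible. So $a\le\Diamond_jb$.

For comprehension at a lifted type in $\mathcal I$, let $X(\bar Y)$ be the join of the atoms $a$ with $\|\psi(\bar Y,a)\|=1$. At an unlifted type take $X(\bar Y)=\|\psi(\bar Y)\|$. ∎

Now suppose that $B$ is not atomic. Then $B$ is not finite, so the cardinals of its finite subsets provide natural numbers $\mathbb N$ with full induction (cf. [1, Chapter 6]). These will be the worlds.

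Put $\Diamond_r^-q=\bigwedge\{p:q\le\Box_rp\}$. By (G1),
$$\Diamond_r^-q\le p\iff q\le\Box_rp.\tag{1}$$
Hence $\Diamond_r^-$ preserves joins, and $p\wedge\Diamond_r^-q=0$ iff $q\wedge\Diamond_rp=0$. It follows that
$$q\wedge\Diamond_rp\le\Diamond_r(p\wedge\Diamond_r^-q),\qquad q\wedge\Diamond^-_rp\le\Diamond^-_r(p\wedge\Diamond_rq).\tag{2}$$
For the first inequality, split $p$ into $p\wedge\Diamond_r^-q$ and $p'=p\wedge\neg\Diamond_r^-q$, and note that $q\wedge\Diamond_rp'=0$. The second is symmetric.

For a word $i$, let $\Diamond_i^-$ be the composition of the operators $\Diamond_r^-$ in reverse order. Then (1) also holds for words. Call $(p,q)$ an *$i$-link* if
$$p\le\Diamond_iq\quad\text{and}\quad q\le\Diamond_i^-p.$$
If $(p,q)$ is an $i$-link and $(q,q')$ is a $k$-link, then $(p,q')$ is an $ik$-link. Every pair $(p,p)$ is an $\varepsilon$-link.

**Definition 6 (Forest conditions).** A *condition* $c$ consists of labels $c_a\in B\setminus\{0\}$ for $a\in\mathbb N$ and a finite set of edges $(a,r,b)\in\mathbb N\times S\times\mathbb N$. We require that

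- all but finitely many labels are $1$;
- the edges form a forest when directions are ignored, so in particular there are no loops or parallel edges;
- $(c_a,c_b)$ is an $r$-link for each edge $(a,r,b)$.

The *support* of $c$ is the finite set of nodes that lie on an edge or have a label other than $1$. A condition $d$ *extends* $c$ if it has all edges of $c$ and $d_a\le c_a$ for all $a$. Let $(r^c)_{r\in S}$ be the least family of relations on $\mathbb N$ that contains the edges of $c$ and satisfies the frame conditions.

**Lemma 4.** *Let $c$ be a condition.*

1. *If $0\ne q\le c_a$, then $c$ has an extension $d$ with $d_a=q$, with the same edges, and with support contained in that of $c$ together with $a$.*
2. *If $(a,b)\in r^c$, then $(c_a,c_b)$ is an $r$-link.*

**Proof:** (1) Root the component of $a$ at $a$, and put $d_a=q$. Suppose that $d_b$ has been defined and $b'$ is a child of $b$. Put
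$$d_{b'}=\begin{cases}c_{b'}\wedge\Diamond_r^-d_b&\text{if the edge is }(b,r,b'),\\ c_{b'}\wedge\Diamond_rd_b&\text{if the edge is }(b',r,b).\end{cases}$$
In the first case $d_b\le c_b\le\Diamond_rc_{b'}$, so (2) gives $d_b\le\Diamond_rd_{b'}$. Hence the edge is still a link, and $d_{b'}\ne0$. The second case is symmetric. Since there are no cycles, this treats every edge of the component. Leave all other labels unchanged.

(2) We use induction on the generation of the relations $r^c$. Edges are links by definition. Suppose that $(a,b)$ enters $j^c$ by a triple $(i,j,k)$, through paths from a node $e$. By induction, $(c_e,c_a)$ is an $i$-link and $(c_e,c_b)$ is a $k$-link.

By (G4),
$$\Diamond_i\Box_j\neg c_b\le\Box_k\neg c_b\le\neg c_e.$$
Hence $c_e\le\Box_i\Diamond_jc_b$, and (1) gives $c_a\le\Diamond_i^-c_e\le\Diamond_jc_b$.

Next put $p=\Diamond_j^-c_a$. Then $c_a\le\Box_jp$, so $c_e\le\Diamond_i\Box_jp\le\Box_kp$. Hence $c_b\le\Diamond_k^-c_e\le p$. ∎

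Call a set of conditions *open* if it is closed under extension. For open $U$, let $\neg U$ be the set of conditions with no extension in $U$. The open sets with $U=\neg\neg U$ form a complete Boolean algebra $C$ with $0\ne1$, whose meets are intersections [12]. We use two standard facts about it. The operation $\neg\neg$ commutes with finite intersections of open sets. For open $U$ and $V\in C$, a condition lies in $\neg\neg U\Rightarrow V$ iff all its extensions in $U$ lie in $V$.

Put $W=\mathbb N$ and
$$h_a(p)=\{c:c_a\le p\},\qquad R_r(a,b)=\neg\neg\{c:(a,b)\in r^c\}.$$

**Lemma 5.** *These data form a world system.*

**Proof:** By Lemma 4(1), $c$ has an extension in $h_a(p)$ iff $c_a\wedge p\ne0$. So $\neg h_a(p)=h_a(\neg p)$, and in particular $h_a(p)\in C$. Clearly $h_a$ turns meets into intersections. This proves (W1). Every condition has a node labelled $1$, which proves (W2).

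For (W3) we must show that $c_a\le\Box_rp$ holds iff $d_b\le p$ for all extensions $d$ of $c$ and all $b$ with $(a,b)\in r^d$. If $c_a\le\Box_rp$, then Lemma 4(2) and (1) give $d_b\le\Diamond_r^-d_a\le p$.

Otherwise $q=c_a\wedge\Diamond_r\neg p$ is nonzero. Extend $c$ by Lemma 4(1) so that $a$ has label $q$. Choose $b\ne a$ outside the support, give it the label $\neg p\wedge\Diamond_r^-q$, and add the edge $(a,r,b)$. By (2) this edge is a link and the new label is nonzero. We have obtained an extension $d$ with $(a,b)\in r^d$ and $d_b\not\le p$.

For (W4), fix the nodes on the two paths in the premise of a frame condition. Whenever the relations $r^c$ contain all steps of these paths, they contain the concluding pair. Apply $\neg\neg$ to this inclusion between open sets. ∎

The following lemma is the central step. Two conditions can be moved apart and then glued at a single world, so a world has no definable features beyond the propositions that hold there.

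**Lemma 6.** *In this world system, every comprehension axiom whose type and parameter types lie in $\mathcal I$ has value $1$.*

**Proof:** A permutation $\pi$ of $\mathbb N$ acts on conditions by renaming nodes. It therefore acts as an automorphism of $C$, with
$$\pi h_a(p)=h_{\pi a}(p),\qquad\pi R_r(a,b)=R_r(\pi a,\pi b).$$
Let $\pi$ act as the identity on $N_\tau$ for $\tau\in\mathcal I$. On relation types outside $\mathcal I$, define its action by $(\pi X)(\pi\bar Y)=\pi(X(\bar Y))$. By induction on types, $\pi$ permutes each domain and satisfies $\pi\|Y=Z\|=\|\pi Y=\pi Z\|$. By induction on formulas,
$$\pi\|\psi(\bar Z)\|=\|\psi(\pi\bar Z)\|.\tag{3}$$

*Claim.* Let $(U_a)_{a\in\mathbb N}$ be a family in $C$ with $\pi U_a=U_{\pi a}$ for all $\pi$ and $a$. Put $p=\bigvee\{c_0:c\in U_0\}$. Then $U_a=h_a(p)$ for all $a$.

By symmetry it suffices to treat $a=0$. Clearly $U_0\subseteq h_0(p)$. Suppose that the inclusion is proper. As $U_0=\neg\neg U_0$, some $d\in h_0(p)$ has no extension in $U_0$. Since $d_0$ is nonzero and lies below $p$, there is $c\in U_0$ such that $q=c_0\wedge d_0$ is nonzero.

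Permutations that fix the node $0$ preserve $U_0$ and the label at that node. We may therefore assume that the supports of $c$ and $d$ share at most the node $0$. By Lemma 4(1), extend $c$ and $d$ to $c'$ and $d'$, both with label $q$ at that node.

Now take the union of their edges, with labels $c'_b\wedge d'_b$. Two forests that share at most one node form a forest. Every label is nonzero, and the endpoints of every edge keep the labels they had in $c'$ or $d'$. So the result is a condition. It extends $c$ and hence lies in $U_0$. It also extends $d$, a contradiction. This proves the claim.

Consider a comprehension axiom for $\psi(\bar Y,w)$ at a lifted type in $\mathcal I$. Its parameters and the $Y_i$ have types in $\mathcal I$, so their values are fixed by all permutations. By (3), the claim applies to $U_a=\|\psi(\bar Y,a)\|$. Hence
$$X(\bar Y)=\bigvee\{c_0:c\in\|\psi(\bar Y,0)\|\}$$
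defines a witness.

At an unlifted type, apply the claim to the constant family $U_a=\|\psi(\bar Y)\|$. This gives $\|\psi(\bar Y)\|=\bigwedge_ah_a(p)$ for some $p$. By (W1) and (W2) this value is $0$ or $1$, so $\bar Y\mapsto\|\psi(\bar Y)\|$ is a witness. ∎

**Theorem 1 (Soundness of pure proofs).** *For fixed $S$ and $\Gamma$, a pure $\mathrm{STT}_\Gamma$-proof of $\mathrm{valid}\,\varphi$ can be translated in polynomial time into an $\mathrm{HML}_\Gamma$-derivation of $\varphi$.*

**Proof:** Let $\mathcal I$ be the set from Definition 2. It meets the requirements of Definition 5. Every comprehension axiom of the proof with type in $\mathcal I$ also has its parameter types in $\mathcal I$.

Argue in $\mathsf G$ by cases. If $B$ is atomic, use the world system of Lemma 3. Otherwise use that of Lemma 5. By Lemmas 2(1), 3 and 6, every line of the given proof has value $1$ under all assignments. Lemma 2(2) gives $[\varphi]=1$. By Lemma 1, it remains to check that this $\mathsf G$-proof can be written down in polynomial time.

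The construction of the two world systems, the facts about Boolean algebras, and the claim in Lemma 6 form a fixed $\mathsf G$-proof. It depends only on $S$ and $\Gamma$.

For each type or component of a type in the input, introduce fresh variables for its domain, its equality, and the action of permutations. For each subformula $\psi$, introduce a fresh variable for $\|\psi\|$ as a function of the free variables of $\psi$. Each of these variables is defined by comprehension from earlier ones. We carry the definitions as hypotheses and discharge them at the end by existential elimination, so no nested unfolding occurs. The ground type of the members of $N_\tau$ has size linear in that of $\tau$. Thus there are polynomially many definitions, each of polynomial size.

The remaining inductions establish the properties of the domains, Leibniz's law, equation (3), the identity $\|\chi^a\|=h_a([\chi])$, and the substitution identities needed for the quantifier axioms. Each step treats one type constructor, atom, connective or quantifier. It follows a fixed pattern, in which only the types and the lists of variables vary, and has polynomial size. The same holds for the verification of each input line. There are polynomially many steps in all. ∎

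The converse direction is direct.

**Theorem 2 (Completeness of pure proofs).** *For fixed $S$ and $\Gamma$, an $\mathrm{HML}_\Gamma$-derivation of $\varphi$ can be translated in polynomial time into a strictly pure $\mathrm{STT}_\Gamma$-proof of $\mathrm{valid}\,\varphi$.*

**Proof:** Replace each line $\chi$ by $\mathrm{valid}\,\chi$. An instance of (MComp) for $\chi$ follows from the comprehension axiom for $\lambda\bar Y\lambda w.\,\chi^w$, whose parameters have modal types. Axiom (MExt) follows from (Ext), and the axioms for $\Gamma$ follow from the frame conditions. The other axioms and the rules become short first-order inferences. ∎

**Corollary 1.** *For a modal formula $\varphi$ the following are equivalent: $\varphi$ is derivable in $\mathrm{HML}_\Gamma$; $\varphi$ is valid in all general $\Gamma$-models; $\mathrm{valid}\,\varphi$ has a strictly pure proof; $\mathrm{valid}\,\varphi$ has a pure proof.*

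**Proof:** Let $T$ consist of the universal closures of the axioms allowed in strictly pure proofs. By (Ext) and comprehension, the worlds and modal sorts of any first-order model of $T$ form a general $\Gamma$-model, up to isomorphism. So first-order completeness takes us from the second statement to the third. The third implies the fourth, the fourth implies the first by Theorem 1, and the first implies the second by soundness. ∎

We also obtain a substitute for the passage from modal models to Henkin models in [6].

**Corollary 2.** *Let a set $\Delta$ of modal formulas be satisfiable at a world of a general $\Gamma$-model. Then it is satisfiable in one with the following closure property. Its domains contain every object $\lambda\bar Y\lambda w.\,\psi$ of modal type with parameters from these domains, where $\psi$ is any STT formula whose quantifiers range over worlds and modal types.*

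**Proof:** If $T\cup\{\chi^w:\chi\in\Delta\}$ were inconsistent, then $\mathrm{valid}\,\neg\bigwedge\Delta_0$ would have a strictly pure proof for some finite $\Delta_0\subseteq\Delta$. This contradicts Corollary 1. Take a model of this set and restrict it to the worlds and the modal sorts. ∎

**Corollary 3.** *Let $\varphi$ be first-order, that is, let no type other than $\iota$ be active in it. Then every $\mathrm{STT}_\Gamma$-proof of $\mathrm{valid}\,\varphi$ translates in polynomial time into an $\mathrm{HML}_\Gamma$-derivation of $\varphi$.*

**Proof:** Here $\mathcal I=\{\iota\}$, so every proof is pure. ∎

Finally, we identify what impure proofs add.

**Theorem 3 (Unrestricted proofs).** *$\mathrm{STT}_\Gamma$ proves $\mathrm{valid}\,\varphi$ if and only if $\mathrm{HML}_\Gamma+\mathrm{At}$ derives $\varphi$. For fixed $S$ and $\Gamma$, both translations take polynomial time.*

**Proof:** From right to left, combine the translation of Theorem 2 with Example 1. From left to right, repeat the atomic case of Theorem 1, taking for $\mathcal I$ the modal types. Lemma 3 covers all comprehension axioms, and the second part of Lemma 1 applies. ∎

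## 5 Applying the Result

Any finite set $\Delta$ of modal sentences can be postulated, by applying the theorems to $\mathsf A\bigwedge\Delta\to\varphi$. This covers Löb's axiom, stated with a propositional quantifier, as well as higher-order theories. A pure proof from the hypotheses $\mathrm{valid}\,\chi$, for $\chi\in\Delta$, then yields a derivation from $\Delta$. The active types of $\Delta$ must be counted when purity is checked.

Seriality of $r$ is first-order equivalent to $\mathrm{valid}\,\Diamond_r\top$, where $\top$ is $\forall X_\iota\,X=X$. Together with the triples of Section 2.1, this covers the frame conditions of all fifteen logics of the modal cube.

Our frame conditions are special cases of the $(i,j,k,l)$-confluence properties considered in [6], namely those in which $j$ is a single relation and $l$ is the identity. Neither purity nor the restriction on frame conditions can simply be dropped. Consider the confluence property and its corresponding axiom
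$$\forall w\,\exists v\,(j\,w\,v\wedge l\,w\,v),\qquad\qquad\Box_j\varphi\to\Diamond_l\varphi.\tag{4}$$

**Proposition 1.**

1. *For every $\Gamma$, the formula At is not derivable in $\mathrm{HML}_\Gamma$.*
2. *Let $S=\{j,l\}$. There is a first-order modal formula $\theta$ such that $\mathrm{valid}\,\theta$ follows from the frame property in (4) without any comprehension, but $\theta$ is not derivable in $\mathrm{HML}_\emptyset$ extended by the axiom in (4).*

**Proof:** Take any nontrivial complete Boolean algebra $B$ with meet-preserving operators $\Box_r$. Interpret $\iota$ by $\mathbb N$, and each higher modal type by all maps into $B$. Evaluate formulas by the clauses in (G2). The axioms of $\mathrm{HML}_\emptyset$ then have value $1$, and its rules preserve this.

Let $B$ be the regular open algebra of $2^{\mathbb N}\times2^{\mathbb N}$. It has no atoms.

(1) Let every $\Box_r$ be the identity, so that the axioms for $\Gamma$ hold. The value of At is
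$$\bigvee_p\Bigl(p\wedge\bigwedge\{\neg q:p\not\le q\}\Bigr).$$
Every nonzero $p$ is the join of two strictly smaller elements, so this value is $0$.

(2) Let $\theta$ be
$$\forall X\,\Bigl(\bigl(FX\to\Box_jFX\wedge\Box_lF'X\bigr)\wedge\bigl(\neg FX\to\Box_j\neg FX\wedge\Box_l\neg F'X\bigr)\Bigr)\ \to\ \Diamond_j\forall X\,(FX\leftrightarrow F'X).$$
Suppose that its premise holds at $w$. At a common $j$- and $l$-successor of $w$, both $F$ and $F'$ have the extension that $F$ has at $w$. This proves $\mathrm{valid}\,\theta$ from the frame property.

For the countermodel, let $B_1$ be the complete subalgebra of $B$ consisting of the sets $U\times2^{\mathbb N}$. Let $s$ be the automorphism of $B$ that exchanges the coordinates. Let $\Box_jp$ be the largest element of $B_1$ below $p$, and put $\Box_lp=\Box_j(sp)$. Both operators preserve meets.

If $\Box_jp=U\times2^{\mathbb N}$ is nonzero, then $2^{\mathbb N}\times U\le sp$. So $sp$ meets every nonzero element of $B_1$, and $\Diamond_lp=1$. Hence the axiom in (4) has value $1$.

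Put $F(n)=\{(x,y):x_n=1\}$ and $F'(n)=sF(n)$. Since $F(n)\in B_1$, the premise of $\theta$ has value $1$. The diagonal has empty interior, so $\forall X\,(FX\leftrightarrow F'X)$ has value $0$. Thus $\theta$ has value $0$. ∎

Replacing a confluence axiom by its frame property can therefore add modal theorems, even first-order ones. For the conditions of Section 2.1, Theorem 1 shows that this never happens in a pure proof.

## 6 Conclusion

For relational types and the frame conditions considered here, the embedding of Benzmüller and Paulson becomes sound and complete for higher-order multimodal logic once proofs obey a condition on free variables. The embedding itself needs no change. Within that condition a prover may compare worlds, count them, reverse accessibility, and quantify over relations between worlds. All of this can be removed at polynomial cost. Without the condition, exactly the atomicity axiom is added.

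The derivations we produce use higher types and the global modality, even when the conclusion does not. We make no claim that they can be confined to the propositionally quantified language of [6]. Nor do we cover function types into $\iota$ or $\mu$, or choice. Choice needs care, since an axiom that selects a singleton from each nonempty proposition already gives At. It remains open to characterize the frame properties that can replace their modal axioms in pure proofs.
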